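# A Sharp Threshold for Linear Regression with Outliers in a Local Range

Claude

*Autonomous unpublished manuscript*

## Abstract

To speed up alternating minimization, Ding and Wang introduced coresets that are valid only in a range of size $L$ around an initial solution. We ask how well one can optimize inside such a range, and we answer the question for linear regression with $z$ outliers among $n$ points in $\mathbb R^d$. Let $\gamma=z/(n-z)\le1$. For the least absolute error, one step of alternating minimization comes within $2\gamma L$ of the best solution in the range. We prove that the constant $2$ is optimal. Under ETH, no polynomial-time algorithm achieves $(2-\delta)\gamma L$ for any fixed $\delta>0$, even if it may leave the range and the range contains a global optimum. Under Gap-ETH, we also determine the exponent of the running time needed for accuracy $\epsilon$. It is $\Theta(1+(\gamma/\epsilon)^2\log(1+1/\gamma))$ for the least absolute error when $\epsilon\le(2-\delta)\gamma$, and $\Theta(1+\min\{\gamma/\epsilon^2,1/\epsilon\})$ for the least squared error. The algorithms need no distributional assumption and discard exactly $z$ points.

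## 1. Introduction

*Alternating minimization* is the usual practical method for regression with outliers (Rousseeuw & Van Driessen, 2006; Bhatia et al., 2015). It discards the $z$ points with the largest residuals, fits the remaining points, and repeats. The iterates tend to stay near their starting point, so Ding & Wang (2020) proposed to compress the data only for a *local range* of size $L$ around an initial solution. Their layered sampling preserves the objective value of every solution in the range up to the error

$$\epsilon\cdot(\text{initial objective value}+L).\tag{1}$$

A coreset makes the problem smaller, but the objective is still non-convex inside the range. It is therefore unclear whether any efficient algorithm can reach the accuracy (1), with or without a coreset. The known hardness results for regression with outliers concern exact or multiplicative solutions over the whole space. The known guarantees for alternating minimization rely on assumptions about the data.

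### 1.1 Our Contributions

We study the following question:

*How hard is it to find the best solution in the local range, to the accuracy that the coreset preserves?*

The answer depends on the outlier ratio $\gamma=z/(n-z)$. In the table, $\delta>0$ is any constant and the lower bounds assume Gap-ETH.

| Objective | Accuracy | Running time |
|---|---|---|
| absolute error | $\epsilon\ge2\gamma$ | one linear program |
| absolute error | $\epsilon\le(2-\delta)\gamma$ | $(nd)^{\Theta(1+(\gamma/\epsilon)^2\log(1+1/\gamma))}$ |
| squared error | every $\epsilon$ | $(nd)^{\Theta(1+\min\{\gamma/\epsilon^2,\,1/\epsilon\})}$ |

The first row is an easy exchange argument, and its linear program is the first step of alternating minimization. Our main result, Theorem 2, shows under ETH alone that no polynomial-time algorithm improves the constant $2$. In particular, polynomially many further iterations or restarts do not improve it.

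This threshold is closely tied to layered sampling. That coreset keeps the $(1+1/\epsilon)z$ outermost points, so it can halve the data only if $\epsilon\ge2\gamma$. Whenever it does so, a single step already attains the accuracy (1).

The upper bounds are given in Theorem 1, and the matching lower bounds in Theorems 3 and 4.

### 1.2 Related Works

**Coresets with outliers.** Wang et al. (2021) extended local coresets to general Lipschitz losses. For clustering with outliers, global coresets are now well understood (Huang et al., 2023; Fang et al., 2025; Huang et al., 2026). These works bound the size of the summary, whereas we study the optimization that follows.

**Linear regression with outliers.** The algorithms with worst-case guarantees take time exponential in $d$ (Mount et al., 2014) or in $z$ (Price et al., 2022), and both papers prove hardness for the global problem. Meng et al. (2026) give a recent branch-and-bound method. Polynomial-time guarantees are known under conditions on the design or the distribution (Bhatia et al., 2015; Klivans et al., 2018). Running a few steps from many starting points is the idea behind the heuristic of Rousseeuw & Van Driessen (2006).

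**Sparse approximation.** Our starting points come from Maurey's sampling argument (Pisier, 1981), which Lipton et al. (2003) and Barman (2015) used algorithmically. The closest work is the *mixture selection* framework of Cheng et al. (2015). Combined with our Lemma 1, it already gives an approximation scheme for the absolute error, with exponent $O(\epsilon^{-2}\log(1/\epsilon))$. At $\epsilon=\gamma$, this exceeds the optimal exponent by a factor of order $\gamma^{-2}$. Cheng et al. also prove planted-clique hardness for a different function of order statistics, without a sharp constant.

**Agreement tests.** Our reduction uses teams of provers that either all agree or all disagree, an idea of Feige (1998). Claim 1 is a variant of the agreement theorems of Dinur & Manurangsi (2018) and Manurangsi (2020). We prove it in the form that we need.

### 1.3 Preliminaries

**i. Linear regression with outliers.** Let $P$ be a multiset of $n$ points $p=(x_1,\dots,x_{d-1},y)$ in the region $\mathcal R_D=[0,D]^{d-1}\times\mathbb R$. Let $1\le z\le n/2$, $m=n-z$ and $\gamma=z/m$. For $h\in\mathbb R^d$, put $Res(p,h)=y-\sum_{j<d}h_jx_j-h_d$. For $q\in\{1,2\}$, the objective is

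$$\mathcal{LR}_q^{-z}(P,h)=\frac1m\min_{P'\subset P,\ |P'|=m}\ \sum_{p\in P'}|Res(p,h)|^q .$$

**ii. Solution range.** Following Ding & Wang (2020), the range $\tilde h\pm L$ consists of all $h$ with $|Res(p,h)-Res(p,\tilde h)|\le L$ for every $p\in\mathcal R_D$. Let $\mathrm{OPT}_q$ be the minimum objective value in the range. A solution $h\in\tilde h\pm L$ is **$\epsilon$-accurate** if

$$\mathcal{LR}_q^{-z}(P,h)\le \mathrm{OPT}_q+\epsilon\big(\mathcal{LR}_q^{-z}(P,\tilde h)+L^q\big).\tag{2}$$

We write

$$s_1=(\gamma/\epsilon)^2\ln(1+1/\gamma),\qquad s_2=\min\{\gamma/\epsilon^2,\ 1/\epsilon\}.$$

**iii. Hypotheses.** An instance of *Gap-3SAT* has $N$ variables. Each clause has at most three variables, and each variable occurs in exactly $\Delta$ clauses (tautologies may be added to ensure this). A YES instance is satisfiable. In a NO instance, every assignment violates at least a $\kappa$ fraction of the clauses. We use the following standard consequences of the two hypotheses, for suitable constants $\Delta$ and $\kappa>0$. The bound on occurrences comes from Papadimitriou & Yannakakis (1991).

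- Under ETH, Gap-3SAT has no $2^{O(N^{1-c})}$-time algorithm for any $c>0$. This follows from sparsification (Impagliazzo et al., 2001) and the quasi-linear PCP theorem (Dinur, 2007).
- Under Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017), there is $c>0$ such that Gap-3SAT has no $O(2^{cN})$-time algorithm.

All our reductions are deterministic.

**iv. Upper means.** For a bounded random variable $Z$ and $\rho\in(0,1]$, the mean of its top $\rho$ fraction is

$$\mathrm{Top}_\rho(Z)=\max\{\mathbb E[\psi Z]/\rho\ :\ 0\le\psi\le1,\ \mathbb E\psi=\rho\}.$$

It is subadditive and positively homogeneous, and it is at least $x$ whenever $\Pr[Z\ge x]\ge\rho$. Jensen's inequality under the density $\psi/\rho$ gives, for every $\lambda>0$,

$$\mathrm{Top}_\rho(Z)\le\frac1\lambda\ln\frac{\mathbb E e^{\lambda Z}}{\rho}.\tag{3}$$

## 2. The Seeding Framework

We begin by identifying the shape of the range. A *row* is a pair $(x_i,y_i)\in[-1,1]^{d-1}\times\mathbb R$. For $v=(w,v_0)\in\mathbb R^{d-1}\times\mathbb R$, let

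$$r_i(v)=y_i-\langle x_i,w\rangle-v_0,\qquad F_q(v)=\frac1m\min_{|I|=m}\sum_{i\in I}|r_i(v)|^q.$$

**Lemma 1.** *After an affine change of variables, $\tilde h$ becomes $0$, the range becomes $\{v:\|v\|_1\le1\}$, and the objective becomes $L^qF_q(v)$. Every list of rows arises in this way.*

*Proof.* Rescale the features from $[0,D]$ to $[-1,1]$. The difference $Res(p,\tilde h)-Res(p,h)$ is an affine function of the rescaled features $x$. Writing it as $L(\langle x,w\rangle+v_0)$ defines a bijection $h\mapsto v$. Its largest absolute value on the cube is $L\|v\|_1$. Finally, put $y_i=Res(p_i,\tilde h)/L$. For the converse, take $D=2$, $\tilde h=0$ and $L=1$. ∎

From now on we use this form, with $L=1$. Let $V_0=\{0\}$. For $s\ge1$, let $V_s$ be the set of averages of $s$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$, with repetitions allowed.

---

**Algorithm 1: One Step from Every Seed**

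**Input:** $n$ rows, the number $z$, $q\in\{1,2\}$, and an integer $s\ge0$.

For each $v'\in V_s$:

1. Let $I(v')$ be a set of $m$ rows with the smallest values $|r_i(v')|$.
2. Minimize $\sum_{i\in I(v')}|r_i(v)|^q$ subject to $\|v\|_1\le1$.

**Output** the minimizer $\hat v$ with the smallest value of $F_q$.

---

**Theorem 1.** *Algorithm 1 runs in time $(2d+1)^s$ times a polynomial in the input size, and it has the following guarantees.*

*(a) If $q=1$ and $s=0$, the objective value of its output is at most $\mathrm{OPT}_1+2\gamma L$.*

*(b) If $q=1$ and $s\ge8s_1$, the value is at most $\mathrm{OPT}_1+\epsilon L$.*

*(c) If $q=2$ and $s\ge324s_2$, the value is at most $(1+\epsilon)\mathrm{OPT}_2+\epsilon L^2$.*

**Remark 1.** (1) These bounds do not involve the initial objective value, so (b) and (c) are stronger than $\epsilon$-accuracy.

(2) A seed serves only to choose the outliers. Its error is therefore paid on at most $2z$ rows, and this is the source of the factors $\gamma^2$ and $\gamma$ in the exponents.

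*Proof of Theorem 1.* Step 2 is a linear or convex quadratic program, which gives the running time.

Let $v^*$ be optimal in the range, with inlier set $I^*$ and residuals $r_i^*$. Fix a seed $v'$ and put $\zeta_i=r_i(v')-r_i^*$. The sets $I(v')\setminus I^*$ and $I^*\setminus I(v')$ have the same size, which is at most $z$. Match them in pairs $(i,j)$ with $j\in I^*$. Every pair satisfies $|r_i(v')|\le|r_j(v')|$, and $v^*$ is feasible in Step 2. Hence

$$m\big(F_q(\hat v)-\mathrm{OPT}_q\big)\le\sum_{(i,j)}\big(|r_i^*|^q-|r_j^*|^q\big),\qquad |r_i^*|\le|r_j^*|+|\zeta_i|+|\zeta_j|.\tag{4}$$

**(a)** For $v'=0$ we have $|\zeta_i|\le1$, so the sum in (4) is at most $2z$.

**(b)** The vector $v^*$ is the mean of a distribution on $\{0,\pm e_1,\dots,\pm e_d\}$. Let $v'$ be the average of $s$ independent samples from it. Each $\zeta_i$ is then an average of $s$ independent centered variables, each confined to an interval of length $2$. By Hoeffding's lemma and the resulting tail bound,

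$$\mathbb Ee^{\lambda\zeta_i}\le e^{\lambda^2/(2s)},\qquad\mathbb E\zeta_i^2\le1/s,\qquad\mathbb E\zeta_i^4\le16/s^2.$$

Apply (3) to $|\zeta_i|$ for a uniform row $i$, with $\rho=2z/n$, and then take the expectation over $v'$. The expected mean of the $2z$ largest values $|\zeta_i|$ is at most

$$\min_{\lambda>0}\Big(\frac{\ln(n/z)}\lambda+\frac\lambda{2s}\Big)=\sqrt{2\ln(1+1/\gamma)/s}.$$

By (4), the error is at most $2\gamma$ times this quantity, which is at most $\epsilon$.

**(c)** We use the same random seed and prove two bounds. First, $F_2(\hat v)\le F_2(v')\le\frac1m\sum_{i\in I^*}(r_i^*+\zeta_i)^2$. Taking expectations gives $F_2(\hat v)\le\mathrm{OPT}_2+1/s$.

Second, each term of the sum in (4) is at most $2|r_j^*\zeta_i|+2|r_j^*\zeta_j|+2\zeta_i^2+2\zeta_j^2$. By Cauchy–Schwarz, the sum is at most

$$2\Big(m\,\mathrm{OPT}_2\sum_{i\notin I^*}\zeta_i^2\Big)^{1/2}+2\Big(z\sum_{j\in I^*}(r_j^*\zeta_j)^2\Big)^{1/2}+2\Big(2z\sum_{i=1}^n\zeta_i^4\Big)^{1/2}.$$

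None of these index sets depends on $v'$. Taking expectations and using $n\le2m$, we obtain

$$F_2(\hat v)-\mathrm{OPT}_2\le4\sqrt{\gamma\,\mathrm{OPT}_2/s}+16\sqrt\gamma/s\le18\sqrt{\gamma/s}\,(\mathrm{OPT}_2+1).$$

The first bound proves (c) when $s_2=1/\epsilon$, and the second proves it when $s_2=\gamma/\epsilon^2$. ∎

## 3. The Reduction Framework

We first outline the idea. In our hard instances, all the candidate outliers are tied at the initial solution. Let $X$ be the feature vector of a random candidate. Moving to $w$ changes the discarded cost by $z\cdot\mathrm{Top}_\rho(\langle X,w\rangle)$, which lies in $[-z,z]$. To prove that the constant $2$ is optimal, we must make the two ends of this interval hard to distinguish. Further rows will force $w$ to encode a choice of $k$ partial assignments to a formula.

### 3.1 Players and Teams

Give each of $k$ *players* $u$ a set $\mathcal C_u$ of clauses. Let $S_u$ be the set of variables in these clauses, and let $S_Q=\bigcap_{u\in Q}S_u$ for a set $Q$ of players.

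A *label* of $u$ is an assignment to $S_u$ that satisfies $\mathcal C_u$. We may assume that every player has a label, since otherwise the formula is unsatisfiable. A *labeling* $\mathbf a$ chooses one label $a_u$ for each player.

A *team* is a set $Q$ of $t$ players. The *answer* of $u\in Q$ is the restriction of $a_u$ to $S_Q$. The team has a *collision* if two of its members give the same answer. In a YES instance, a satisfying assignment yields a labeling under which every team is unanimous. The next claim handles NO instances; its proof follows the references.

**Claim 1.** *For every $t\ge3$ and $\eta>0$ there is $K\ge4t$ with the following property. If $K\le k\le N^{1/(4t+4)}$, the sets $\mathcal C_u$ can be chosen in polynomial time so that:*

*(i) $|S_Q|\le2(K/k)^{|Q|}N$ whenever $|Q|\le t$;*

*(ii) in a NO instance, under every labeling, at most an $\eta$ fraction of the teams have a collision.*

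We take $\eta=4^{-t-t^2}$. We always let $k$ be a multiple of $2t$ in the range of Claim 1, and we put $T=k/t$.

**The random vector $X$.** Fix $b\in\{1,t\}$, and let $f$ be the larger of $t$ and $\max_{|Q|=t}|S_Q|$. After padding with zeros, answers are elements of $GF(2^f)$. The vector $X$ has one coordinate for each pair $(u,a)$ of a player and one of its labels. It is generated as follows.

1. Split the players into $T$ teams by a uniformly random permutation.
2. For each team, independently choose a uniform polynomial of degree less than $t$ over $GF(2^f)$.
3. Evaluate the polynomial of the team of $u$ at the answer given by $a$. Set $X_{u,a}=1$ if the first $b$ bits of the value are zero, and $X_{u,a}=-1$ otherwise.

Thus $\Pr[X_{u,a}=1]=2^{-b}$. Given the partition, different teams are independent, and $t$ distinct answers in one team receive independent signs. The sample space $\Omega$ is uniform and has $k!\,2^{kf}$ elements. Let $d-1$ be the number of coordinates. Claim 1(i) gives $kf\le kt+2K^2N/k$ and $d-1\le k2^{2KN/k}$. Hence

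$$d\cdot|\Omega|\le2^{O(N/k+k\log k)},\tag{5}$$

where the hidden constant depends only on $t$, $\Delta$ and $\kappa$.

Fix a labeling of a NO instance, and let $B$ be the number of teams in the partition that have a collision. Each of the first $T/2$ teams is drawn uniformly from at least $k/2$ remaining players. Given the earlier teams, it has a collision with probability at most $\eta\binom kt/\binom{k/2}t\le4^t\eta$. The last $T/2$ teams have the same joint distribution as the first $T/2$. By Cauchy–Schwarz, for every $y\ge1$,

$$\mathbb E\,y^B\le\big(1+4^{-t^2}(y^2-1)\big)^{T/2}.\tag{6}$$

### 3.2 Two Gaps

For a labeling $\mathbf a$, let $w^{\mathbf a}=\frac1k\sum_ue_{u,a_u}$. Define

$$\Psi(w)=\mathrm{Top}_\rho(\langle X,w\rangle),\qquad\Psi^*=\max_{\mathbf a}\Psi(w^{\mathbf a}).$$

Clearly $\Psi(w)\le\|w\|_1$. We also need a number $\Lambda\ge1$ such that

$$\Psi\Big(\sum_uc_ue_{u,a_u}\Big)\le\Lambda\|c\|_2\quad\text{for every labeling }\mathbf a\text{ and every }c\in\mathbb R^k.\tag{7}$$

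**Lemma 2.** *Let $b=t$ and $\rho=2^{-k}$. Then $\Psi^*=1$ in a YES instance, and $\Psi^*\le-1+6/t$ in a NO instance. Moreover, (7) holds with $\Lambda=\sqrt k$.*

*Proof.* For a labeling $\mathbf a$, let $W$ count the players with $X_{u,a_u}=1$, so that $\langle X,w^{\mathbf a}\rangle=2W/k-1$. If all teams are unanimous, then $W=k$ with probability $2^{-tT}=\rho$. This proves the YES case.

For the NO case, condition on the partition. A team without a collision contributes a factor of at most $2^t$ to $\mathbb E\,2^{tW}$, and any team contributes at most $2^{t^2}$. By (6),

$$\mathbb E\,2^{tW}\le2^k\,\mathbb E\,2^{t^2B}\le2^{k+T/2}\le2^{2k}.$$

Now (3) gives $\mathrm{Top}_\rho(W)\le3k/t$. Finally, (7) follows from $\|c\|_1\le\sqrt k\|c\|_2$. ∎

**Lemma 3.** *Let $b=1$ and $t=t_0:=36^2$. Suppose that $\ell=\ln(1/\rho)\ge9$ and $k\ge t_0^2\ell$, and put $g=\sqrt{\ell/k}$. Then $\Psi^*\ge4g$ in a YES instance, and $\Psi^*\le2g$ in a NO instance. Moreover, (7) holds with $\Lambda=\sqrt{2t_0\ell}$.*

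*Proof.* If all teams are unanimous, then $\langle X,w^{\mathbf a}\rangle=Y/T$, where $Y$ is a sum of $T$ independent uniform signs. Take $\lambda=\sqrt{\ell/(2T)}\le1$. The Paley–Zygmund inequality gives

$$\Pr\big[e^{\lambda Y}\ge\tfrac12\cosh^T\lambda\big]\ge\tfrac14(1+\tanh^2\lambda)^{-T}\ge\tfrac14e^{-\ell/2}\ge\rho.$$

Since $\ln\cosh\lambda\ge\lambda^2/3$, on this event we have $\lambda Y\ge\ell/6-\ln2\ge\ell/12$. Therefore $Y/T\ge\frac19\sqrt{\ell/T}=4g$.

For the NO case, take $\lambda=g\le1/t$ and condition on the partition. A team without a collision contributes $t$ independent signs to $k\langle X,w^{\mathbf a}\rangle$. Any team contributes a centered variable in $[-t,t]$. Hoeffding's lemma and (6), with $e^{\lambda^2t^2}-1\le2\lambda^2t^2$, give

$$\mathbb E\,e^{\lambda k\langle X,w^{\mathbf a}\rangle}\le e^{\lambda^2k/2}\,\mathbb E\,e^{\lambda^2t^2B/2}\le e^{\lambda^2k}.$$

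By (3), $\Psi(w^{\mathbf a})\le\lambda+\ell/(\lambda k)=2g$.

For (7), a team $Q$ contributes a centered variable of absolute value at most $(t\sum_{u\in Q}c_u^2)^{1/2}$. The moment generating function of the total is thus at most $e^{\lambda^2t\|c\|_2^2/2}$ for every $\lambda$. Optimizing $\lambda$ in (3) finishes the proof. ∎

### 3.3 Forcing a Labeling

For $v=(w,v_0)$, define $\mu\in\mathbb R^k$ and $\nu\in\mathbb R$ by

$$\mu_u=\sum_aw_{u,a}-\frac1k,\qquad\nu=1-\sum_{u,a}w_{u,a}.$$

Both vanish at $v^{\mathbf a}=(w^{\mathbf a},0)$. Write $w=w^+-w^-$ for the positive and negative parts of $w$.

**Lemma 4.** *If $\|v\|_1\le1$, then $|v_0|\le\nu$ and $\Psi(w)+|v_0|\le\Psi^*+\Lambda\|\mu\|_2+2\nu$.*

*Proof.* We have $\|w^-\|_1+|v_0|\le1-\|w^+\|_1\le\nu$. Hence $\Psi(w)+|v_0|\le\Psi(w^+)+\nu$.

Put $c_u=\sum_aw^+_{u,a}=\frac1k+\mu_u+\sum_aw^-_{u,a}$. The vector $w^+$ is a convex combination, over labelings $\mathbf a$, of the vectors $\sum_uc_ue_{u,a_u}$. By subadditivity and (7), the value of $\Psi$ at each of these vectors is at most $\Psi^*+\Lambda\|\mu\|_2+\|w^-\|_1$. The lemma follows from the convexity of $\Psi$. ∎

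We charge for $\mu$ and $\nu$ with two blocks of rows.

- In the **sign block**, $\sigma$ ranges evenly over $\{\pm1\}^k$. The row has $x_{u,a}=\sigma_u$ and $y=\frac1k\sum_u\sigma_u$, so its residual is $-\langle\sigma,\mu\rangle-v_0$.
- In the **sum block**, the two rows $\pm(\mathbf 1,2)$ occur equally often. Their residuals are $\pm(1+\nu)-v_0$.

In the range, all these residuals have absolute value at most $3$. By symmetry and convexity, dropping $v_0$ cannot increase the average of $|r_i|^q$ over either block. With Khintchine's inequality, the averages satisfy

$$\text{sign block}\ \ge\ \begin{cases}\|\mu\|_2/2&(q=1),\\ \|\mu\|_2^2&(q=2),\end{cases}\qquad\text{sum block}\ \ge\ 1+q\nu.\tag{8}$$

At $v^{\mathbf a}$, the two averages are exactly $0$ and $1$.

## 4. Least Absolute Error

**Theorem 2.** *Assume ETH. For every $\delta\in(0,1)$ there is $c>0$ such that no algorithm with running time $(nd)^{O(\log^c(nd))}$ always returns some $h\in\mathbb R^d$ with*

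$$\mathcal{LR}_1^{-z}(P,h)\le\mathrm{OPT}_1+(2-\delta)\gamma\big(\mathcal{LR}_1^{-z}(P,\tilde h)+L\big).$$

*This holds even under the promise that the range contains a global optimum.*

**Theorem 3.** *Assume Gap-ETH. For every $\delta\in(0,1)$ there are $c,s_0>0$ with the following property. Fix a rational $\gamma\in(0,1]$ and $0<\epsilon\le(2-\delta)\gamma$ with $s_1\ge s_0$. Then, for $q=1$, no algorithm finds $\epsilon$-accurate solutions on all instances of ratio $\gamma$ in time $O((nd)^{cs_1})$.*

**Remark 2.** (1) Theorem 2 allows both the larger error (1) and an output outside the range. Theorem 1(a) needs neither allowance.

(2) The threshold is asymptotic as $\gamma\to0$. For $\epsilon=(2-\delta)\gamma$, the optimal exponent is $\Theta(\log(1/\gamma))$. The running time is thus polynomial for each fixed $\gamma$, and never worse than quasi-polynomial.

Both proofs use the following *basic instance*. Let $n_0$ be a multiple of $2^k|\Omega|$ such that $z=\rho n_0$ is an integer. Take four blocks of $n_0$ rows each:

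- the rows $(X,-5)$, where $X$ ranges evenly over $\Omega$;
- the rows $(X,2)$, with the same vectors $X$;
- a sign block;
- a sum block.

Finally, add any number of *padding rows* $(0,0)$.

**Lemma 5.** *Suppose that $\rho\Lambda\le1/2$. Then the optimum over the range is attained at some $v^{\mathbf a}$, and*

$$m\,\mathrm{OPT}_1=(8-5\rho)n_0-z\Psi^*,\qquad mF_1(0)\le10n_0.$$

*Proof.* Let $\|v\|_1\le1$. A row $(X,-5)$ has absolute residual $5+\langle X,w\rangle+v_0\ge4$, and every other row has absolute residual at most $3$. So all outliers lie in the first block, and their total cost is $z(5+\Psi(w)+v_0)$.

The absolute residuals of $(X,-5)$ and $(X,2)$ add up to $7$. By (8),

$$\frac{mF_1(v)}{n_0}\ge7-\rho\big(5+\Psi(w)+v_0\big)+\frac{\|\mu\|_2}2+1+\nu,$$

with equality at every $v^{\mathbf a}$. By Lemma 4 and $\rho\le\rho\Lambda\le1/2$, the right-hand side is at least $8-5\rho-\rho\Psi^*$. The best labeling attains this value. At $v=0$, the average costs of the four blocks are at most $5$, $2$, $1$ and $2$. ∎

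### 4.1 Proof of Theorem 2

Let $t=\lceil12/\delta\rceil$ and $c=1/(4t+4)$, and let $k$ be the largest multiple of $2t$ not exceeding $N^c$. Build the basic instance from Lemma 2 with $n_0=2^k|\Omega|$. Here $\rho\Lambda=2^{-k}\sqrt k\le1/2$.

To control the solutions outside the range, we add the following rows, splitting the signs evenly:

- $6n_0$ rows $(\pm e_j,0)$ for every coordinate $j$ of $w$;
- $6n_0$ rows $(0,0)$;
- $12n_0$ rows $\pm(\mathbf 1,1)$.

Their total cost is at least $6n_0(\|v\|_1+2|\nu|)$ for every $v\in\mathbb R^d$. It is exactly $6n_0$ on the simplex $\mathcal S=\{v:w\ge0,\ \nu=0,\ v_0=0\}$, which lies in the range.

Let $\bar v$ be a point of $\mathcal S$ nearest to $v$ in the $\ell_1$ norm. Since $\|v\|_1=1-\nu+2\|w^-\|_1+|v_0|$, we have

$$\|v-\bar v\|_1\le|v_0|+2\|w^-\|_1+|\nu|\le\|v\|_1+2|\nu|-1.$$

Now $mF_1$ is the sum of all absolute residuals minus the sum of the $z$ largest ones, and each residual is $1$-Lipschitz in the $\ell_1$ norm. Consider moving from $\bar v$ to $v$.

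- The cost of the new rows grows by at least $6n_0\|v-\bar v\|_1$.
- The cost of the four blocks falls by at most $4n_0\|v-\bar v\|_1$, and the cost of the padding does not fall.
- The discarded cost grows by at most $z\|v-\bar v\|_1\le n_0\|v-\bar v\|_1$.

Hence $F_1(v)\ge F_1(\bar v)$, so $\mathcal S$ contains a global optimum. No new row is discarded on $\mathcal S$. By Lemma 5, the global optimum equals $(14-5\rho)n_0/m-\gamma\Psi^*$. By Lemma 2, its values in the YES and NO cases are separated by at least $(2-\delta/2)\gamma$.

We have $mF_1(0)\le22n_0$. Choose the padding so that $m\ge88n_0/\delta$. The permitted error is then at most $(2-\delta)(1+\delta/4)\gamma<(2-\delta/2)\gamma$, so evaluating the returned hyperplane decides the formula.

By (5), $nd=2^{O(N^{1-c})}$. The assumed algorithm would therefore solve Gap-3SAT in time $2^{O(N^{1-c^2})}$, contradicting ETH. ∎

### 4.2 Proof of Theorem 3

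It suffices to give a reduction with a fixed $k=\Omega_\delta(s_1)$ in which the gap between the optima exceeds the error permitted by (2). Indeed, by (5) the instance then has size $O_{\gamma,\epsilon}(2^{CN/k})$, where $C$ does not depend on $\gamma$ or $\epsilon$. The assumed algorithm would solve Gap-3SAT in time $2^{O((1+cs_1)CN/k)}$. This contradicts Gap-ETH when $c$ is small and $s_0$ is large.

Let $\gamma_0=\gamma_0(\delta)$ be a sufficiently small rational number. In the first two cases below we have $\rho\ge4\gamma$. So, for a suitable $n_0$, the basic instance can be padded to $m=z/\gamma$, and then $F_1(0)\le10\gamma/\rho$.

**Case (i): $\gamma\le\gamma_0$ and $\epsilon\le\gamma/(4t_0)$.** Use Lemma 3 with $\rho=4\gamma$. Let $k$ be the largest multiple of $2t_0$ not exceeding $\ell\gamma^2/(4\epsilon^2)$. Then $k\ge t_0^2\ell$ and $k=\Omega(s_1)$. The conditions $\ell\ge9$, $k\ge K$ and $\rho\Lambda\le1/2$ hold because $\gamma_0$ is small. By Lemma 5, the gap is at least $2\gamma g\ge4\epsilon$, while the permitted error is at most $3.5\epsilon$.

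**Case (ii): $\gamma\le\gamma_0$ and $\gamma/(4t_0)<\epsilon\le(2-\delta)\gamma$.** Use Lemma 2 with $t=\lceil12/\delta\rceil$. Let $k$ be the largest multiple of $2t$ with $\rho=2^{-k}\ge\sqrt\gamma$. For small $\gamma_0$, we have $k\ge K$ and $k=\Omega(\log(1/\gamma))=\Omega(s_1)$. The gap is at least $(2-\delta/2)\gamma$. The permitted error is at most $(2-\delta)\gamma(1+10\sqrt\gamma)$, which is smaller.

**Case (iii): $\gamma>\gamma_0$.** Since $s_1\le1/\epsilon^2$, a large $s_0$ forces $\epsilon\le\gamma_0/(4t_0)$. Take the instance of Case (i) for $\gamma_0$, with $(\gamma-\gamma_0)m$ an integer. Add that many rows $(0,y)$ with a large constant $y$, and increase $z$ by the same number. These rows are discarded throughout the range, so $F_1$ is unchanged there and the ratio becomes $\gamma$. Replacing $\gamma$ by $\gamma_0$ reduces $s_1$ by a factor of at most $\gamma_0^{-2}$, so $k=\Omega_\delta(s_1)$. ∎

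## 5. Least Squared Error

The squared error has no such threshold: by Theorem 1(c), the accuracy $\epsilon=\theta\sqrt\gamma$ takes polynomial time for every constant $\theta>0$. The exponent in Theorem 1(c) is nevertheless optimal.

**Theorem 4.** *Assume Gap-ETH. There are $c,s_0>0$ with the following property. Fix a rational $\gamma\in(0,1]$ and $\epsilon>0$ with $s_2\ge s_0$. Then, for $q=2$, no algorithm finds $\epsilon$-accurate solutions on all instances of ratio $\gamma$ in time $O((nd)^{cs_2})$.*

*Proof.* As in Section 4.2, it suffices to give a reduction with $k=\Omega(s_2)$. By the argument of Case (iii), we may assume that $\gamma\le2^{-21}$.

Use Lemma 3 with $\rho=2^{-13}$, so that $\ell$ and $\Lambda$ are absolute constants. Put $\phi=\gamma/\rho$ and $\tau=\lceil\phi^{-1/2}\rceil$. Then $\tau\ge16$, $\phi\tau^2\le4$ and $\phi\tau\le1/8$. Let $\beta$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with

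$$\chi:=2\tau\gamma\beta\le\frac g{2\Lambda^2}.$$

Then $\chi\le1/8$ and $\chi=\Omega(\min\{\sqrt\gamma,1/\sqrt k\})$.

Let $z=\rho n_0$ and $m=z/\gamma$, where $n_0$ is chosen so that all multiplicities below are integers. Take $n_0$ rows $(\beta X,-\tau)$, with $X$ ranging evenly over $\Omega$. Add a sign block and a sum block of $m/4$ rows each, and pad the instance to $m+z$ rows.

In the range, a row of the first block has absolute residual $\tau+\beta\langle X,w\rangle+v_0>3$. So all outliers lie in this block. Since $\mathbb EX=0$, the remaining rows of the block contribute

$$(\phi-\gamma)(\tau^2+2\tau v_0)-\chi\Psi(w)+R(v)$$

to $F_2(v)$, where $0\le R(v)\le\phi\,\mathbb E(\beta\langle X,w\rangle+v_0)^2$. Put $F_0=(\phi-\gamma)\tau^2+1/4$.

In a NO instance, Lemma 4 and (8) give, for every $v$ in the range,

$$\begin{aligned}F_2(v)&\ge F_0-\frac\nu4-\chi\big(\Psi^*+\Lambda\|\mu\|_2+2\nu\big)+\frac{\|\mu\|_2^2}4+\frac\nu2\\&\ge F_0-\chi\Psi^*-\chi^2\Lambda^2\ \ge\ F_0-2.5\chi g.\end{aligned}$$

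In a YES instance, take a labeling with $\Psi(w^{\mathbf a})\ge4g$. Given the partition, the teams are independent and centered, so $\mathbb E\langle X,w^{\mathbf a}\rangle^2\le t_0/k$. Hence $R(v^{\mathbf a})\le\chi t_0/(\rho k)$. This is at most $\chi g/2$ once $k$ exceeds an absolute constant, and then $F_2(v^{\mathbf a})\le F_0-3.5\chi g$.

The gap is therefore at least $\chi g\ge c_1\min\{\sqrt{\gamma/k},1/k\}$ for an absolute constant $c_1\in(0,1)$. Since $F_2(0)\le6$, the permitted error is at most $7\epsilon$. Let $k$ be the largest multiple of $2t_0$ not exceeding $(c_1/8)^2s_2$. Then the gap is at least $8\epsilon$, and a large $s_0$ ensures all the required lower bounds on $k$. ∎

## 6. Conclusion

We have determined how the time needed to optimize in a local range depends on the accuracy and the outlier ratio. For the absolute error, the first step of alternating minimization has the best worst-case constant achievable in polynomial time. For both objectives, one step from every sparse seed achieves the optimal exponent up to a constant factor. It remains open whether Theorems 3 and 4 also hold for algorithms that may leave the range. It would also be interesting to find the optimal dependence on $\gamma$ for $k$-median/means clustering in a local range.

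## 7. Proof of Claim 1

Let $M\ge\Delta N/3$ be the number of clauses. Let $\theta\in(0,1)$ be a small constant to be chosen at the end, and take $K\ge\max\{4t,16\Delta/\theta^2\}$ sufficiently large. Let $p_0$ be a power of $1/2$ with $8/\theta^2\le p_0k<16/\theta^2$.

**Choosing the sets.** Give each clause to each player independently with probability $p_0$. A variable then lies in $S_u$ with probability $p=1-(1-p_0)^\Delta\in[p_0,\Delta p_0]$. Put $\mathcal C_Q=\bigcap_{u\in Q}\mathcal C_u$, where an empty intersection means the whole set. We require that

$$|S_Q|\in(1\pm\theta^2/10)\,p^{|Q|}N,\qquad|\mathcal C_Q|\in(1\pm\theta^2/10)\,p_0^{|Q|}M\qquad\text{for all }|Q|\le t+1.\tag{9}$$

Each variable shares a clause with at most $2\Delta$ others, so each of these counts has variance $O(N)$. By Chebyshev's inequality and the union bound, (9) fails with probability $O(k^{3t+3}/N)<1$. This calculation uses only $2\Delta(t+1)$-wise independence of the coins. We can therefore find sets satisfying (9) by searching a sample space of polynomial size. Since $p\le K/k$, part (i) follows.

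**A sampling property.** We show that for $|Q|\le t-1$ and every function $\varphi:S_Q\to[0,1]$,

$$\mathbb E_{u\notin Q}\Big|\operatorname{avg}_{S_{Q\cup\{u\}}}\varphi-\operatorname{avg}_{S_Q}\varphi\Big|\le\theta.\tag{10}$$

Use the uniform probability measure on $S_Q$, and let $\psi_u=\frac{|S_Q|}{|S_{Q\cup\{u\}}|}\mathbf 1_{S_u}-1$. The difference in (10) equals $\langle\varphi,\psi_u\rangle$. By (9), we have $\|\psi_u\|_2^2\le2/p_0$, and $|\langle\psi_u,\psi_{u'}\rangle|\le\theta^2/2$ for $u\ne u'$. At least $k/2$ players lie outside $Q$. So, for suitable signs, the left-hand side of (10) equals

$$\big\langle\varphi,\ \mathbb E_u(\pm\psi_u)\big\rangle\le\big\|\mathbb E_u(\pm\psi_u)\big\|_2\le\sqrt{\frac4{p_0k}+\frac{\theta^2}2}\le\theta.$$

The same proof gives (10) for the clause sets $\mathcal C_Q$.

Now fix a labeling of a NO instance. For distinct $u,u'\in Q$, let $\mathrm{dis}_Q(u,u')$ be the fraction of $S_Q$ on which $a_u$ and $a_{u'}$ differ. We omit $Q$ when $Q=\{u,u'\}$.

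**Every large set of players has many disagreements.** Put $c_0=(\kappa/(12\Delta))^2$. We show that every set $A$ of players satisfies

$$\sum_{u\ne u'\in A}\mathrm{dis}(u,u')\ge c_0|A|^2-\theta^2(k-1)^2,\tag{11}$$

where the sum is over ordered pairs. If $|A|<2\theta k/\kappa$, the right-hand side is negative.

Otherwise, assign each variable $x$ by a majority vote among the players of $A$ that hold it, breaking ties arbitrarily. Let $n_x$ be the number of these players who are outvoted. The resulting assignment violates at least a $\kappa$ fraction of the clauses. Every violated clause of $\mathcal C_u$ with $u\in A$ contains a variable on which $u$ is outvoted. Apply (10) for clauses, with $Q=\emptyset$, to the indicator of the violated clauses. This gives

$$\Delta\sum_xn_x\ge\frac{p_0M}2\big(\kappa|A|-\theta k\big)\ge\frac{\kappa pN|A|}{12}.$$

At least $2n_x^2$ ordered pairs in $A$ disagree on $x$. By Cauchy–Schwarz, the total number of disagreements is at least $2c_0p^2N|A|^2$. Since $|S_{\{u,u'\}}|\le2p^2N$, inequality (11) follows.

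**Few pairs are close.** Call two players *close* if $\mathrm{dis}(u,u')\le\sqrt\theta$, and let $\alpha$ be the fraction of pairs that are close. Choose distinct players $u,u',u''$ uniformly at random, and let $\mathcal E$ be the event that both $u$ and $u'$ are close to $u''$. Apply (11) to the set of players close to $u''$ and average over $u''$. By Jensen's inequality,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{dis}(u,u')\big]\ge c_0\alpha^2-\theta^2.$$

On the other hand, $\mathrm{dis}_Q$ satisfies the triangle inequality for $Q=\{u,u',u''\}$. By (10), replacing $\mathrm{dis}_Q$ by $\mathrm{dis}$ changes each of the three distances by at most $\theta$ in expectation. The same expectation is therefore at most $2\sqrt\theta+3\theta$, and so $c_0\alpha^2\le6\sqrt\theta$.

**Few teams have a collision.** Extend a random pair $u,u'$ to a random team $Q$, one player at a time. By (10), $\mathbb E|\mathrm{dis}_Q(u,u')-\mathrm{dis}(u,u')|\le t\theta$. By Markov's inequality, $u$ and $u'$ give the same answer with probability at most $\alpha+t\sqrt\theta$. A union bound over the pairs in a team bounds the fraction of teams with a collision by

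$$t^2\Big(\big(6\sqrt\theta/c_0\big)^{1/2}+t\sqrt\theta\Big).$$

This is at most $\eta$ when $\theta$ is small enough, which proves (ii). ∎
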